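\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\tO}{\widetilde O}
\allowdisplaybreaks

\title{{\Large Unconditional Quantile Effects of Finite Shifts\\ with Proportionally Many Controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper estimates the counterfactual distribution of an outcome after a finite shift in a continuous treatment, when the number of controls is proportional to the sample size $N$. We assume that the score of the treatment density is linear in an additive dictionary. We use no sparsity, no outcome model, and no distributional model for the controls, which may include fixed effects for groups of size two. Each observation receives a closed-form positive weight, obtained by shifting its own treatment and moving the other treatments so that the coefficients on the controls cancel. These weights give $\sqrt N$-consistent, asymptotically Gaussian estimators of the counterfactual distribution and its quantiles, with conservative confidence intervals of length $O_P(N^{-1/2})$ for the distribution function. For a Gaussian treatment, we find the exact local minimax variance near the no-effect model and show that the estimator attains it. The bound is exponential in the reciprocal of one minus the leverage. It rules out the $\sqrt N$ rate for every design whose rank divided by $N$ tends to one.
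\begin{description}
\item[Keywords:] counterfactual analysis, many covariates, incidental parameters, efficiency bound
\end{description}
\end{abstract}

\section{Introduction}

A counterfactual analysis asks how the distribution of an outcome would change if a treatment were changed. Its credibility often depends on a long list of controls. \citet{suz} develop inference with high-dimensional controls for the unconditional quantile partial effect (UQPE) of \citet{ffl}. Their method uses sparse approximations to the conditional distribution of the outcome and to the score of the treatment density. Their $\sqrt N$ theory requires both sparsity indices to be of smaller order than $\sqrt N$. This excludes many individually weak confounders, and it excludes fixed effects for small groups.

The UQPE is the derivative of the object that a policy maker cares about. Let $D$ be the treatment, $Z$ the controls, and $Y$ the outcome. After every treatment is raised by $\eps$, the distribution of the outcome is
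$$
F_Y^\eps(q)=\int F_{Y\mid D=d+\eps,Z=z}(q)\,dF_{D,Z}(d,z).
$$
The effect of the policy on the $\tau$-th quantile is $Q_\tau(F_Y^\eps)-Q_\tau(F_Y^0)$, and the UQPE is its derivative at $\eps=0$. For example, extending a training program by a month corresponds to a finite $\eps$.

We ask whether $F_Y^\eps$ itself can be estimated at the $\sqrt N$ rate when there are $p\asymp N$ controls, all of which matter, and the outcome depends on the treatment and controls in an unrestricted way. In this regime, neither nuisance function can be estimated consistently. Moreover, the density ratio that reweights the data is exponential in the $p$ unknown coefficients, so removing the bias of the estimated coefficients is not enough.

We show that it can, when the treatment score is linear in an additive dictionary. To weight unit $i$, we lower its treatment by $\eps$ and move all the other treatments so that the total displacement is orthogonal to the controls. The likelihood ratio of this joint move does not involve the coefficients on the controls. Its $i$-th factor is the desired density ratio, and its other factors are independent with mean one.

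Every weight depends on the whole sample, so the main work is to control their dependence. Theorem \ref{thm:finite} shows that weighted sums obey the moment inequality that holds for independent summands, for every design with leverage bounded away from one. Theorems \ref{thm:clt} and \ref{thm:jack} give a Gaussian limit and feasible inference when the shape of the treatment density is estimated. Theorem \ref{thm:lower} gives the price of not knowing the coefficients. For a Gaussian treatment with variance $\sigma^2$, it replaces the overlap factor $\exp(\eps^2/\sigma^2)$ in the efficiency bound by the average of $\exp\{\eps^2/(\sigma^2(1-\mathrm{leverage}_i))\}$.

Estimation of counterfactual distributions goes back at least to \citet{dfl}; see also \citet{rothe} and \citet{cfm}, and \citet{dv} for shift interventions. \citet{alejo} and \citet{ks} estimate the UQPE under a quantile regression model of fixed dimension, the latter at the $\sqrt N$ rate. Without sparsity, \citet{cjm} treat general two-step estimators with $p=O(\sqrt N)$. Higher-order influence functions reach $p=o(N)$ for doubly robust functionals \citep{lmnr,ll,llgl}. For $p\asymp N$, \citet{cjn} and \citet{kss} treat linear regressions with general designs. Results for nonlinear propensity scores in that regime use Gaussian or similar covariates and a parametric outcome equation \citep{cw,clm,jmss}. We know of no earlier $\sqrt N$ result or efficiency bound for a finite shift with $p\asymp N$, a general design, and an unrestricted outcome.

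Several ingredients are borrowed. Estimating an exponential of a natural parameter without bias by a ratio of shifted base densities is classical. So is eliminating incidental parameters through sufficiency \citep{andersen}, which \citet{ai} apply to treatment assignment in groups. Our use of leverage follows \citet{kss}, and we estimate the shape parameter by a version of score matching \citep{hyv}. The normal approximation builds on \citet{chat08,chat09}.

Our assumptions do not nest those of \citet{suz}. They allow $p>N$, approximation error, and interactions between the treatment and the controls in the score. We give these up, and in return need neither sparsity nor an outcome model.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{L^k}$ for the $L^k$ norm of a random variable. Dots denote derivatives. The letter $C$ denotes constants that do not depend on $N$. All other objects may depend on $N$ unless they are called fixed.

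\section{Weights, Estimation, and Inference for $F_Y^\eps$}\label{sec:method}

We condition on the controls throughout. The pairs $(Y_i,D_i)$, $i=1,\ldots,N$, are independent. The treatment $D_i$ has density $f_i$, and $Y_i$ has conditional distribution $F_i(\cdot\mid d)$ given $D_i=d$. The latter may differ across units in any way. The target is
$$
F_Y^\eps(q)=\frac1N\sum_{i=1}^NF_i^\eps(q),\qquad F_i^\eps(q)=\int F_i(q\mid d+\eps)f_i(d)\,dd.
$$
If the controls are i.i.d., this differs from its population version by $O_P(N^{-1/2})$ uniformly in $q$, so our rates apply to that version too.

\subsection{Compensated-Shift Weights}

Let $W_i\in\mathbb R^p$ be a dictionary of the controls. Let $\psi:\mathbb R\to\mathbb R^K$ be a dictionary of the treatment, with $K$ fixed and antiderivative $\Psi$. The model is
\begin{equation}\label{eq:model}
\frac{\partial}{\partial d}\log f_i(d)=\psi(d)^\top\rho+W_i^\top\gamma .
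\end{equation}
The left side is the function $\omega$ of \citet{suz}, whose numerical work also uses an additive dictionary. The choice $\psi(d)=d$ gives a Gaussian regression. Splines give skewed or multimodal densities.

Let $M$ be the $N\times N$ orthogonal projection onto the vectors $c$ that satisfy $\sum_jc_jW_j=0$. Thus $1-M_{ii}$ is the leverage of unit $i$. Define
$$
b_{ij}=M_{ij}/M_{ii},\qquad b^i=(b_{i1},\ldots,b_{iN})^\top,\qquad B=(b_{ij}).
$$
For a displacement $c\in\mathbb R^N$, let
$$
s(c)=\sum_{j=1}^N\{\Psi(D_j+c_j)-\Psi(D_j)\},\qquad w(c;\varrho)=\exp\{\varrho^\top s(c)\}.
$$
The weight of unit $i$ is $w_i=w(-\eps b^i;\rho)$. It does not involve $\gamma$. Since $b_{ii}=1$ and $\sum_jb_{ij}W_j=0$, model \eqref{eq:model} gives
\begin{equation}\label{eq:product}
w_i=\frac{f_i(D_i-\eps)}{f_i(D_i)}\prod_{j\ne i}\frac{f_j(D_j-\eps b_{ij})}{f_j(D_j)}.
\end{equation}

Two cases are instructive. Suppose that the controls are dummies for pairs and that $i'$ is the partner of $i$. With $f_0=\exp(\rho^\top\Psi)$,
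$$
w_i=\frac{f_0(D_i-\eps)f_0(D_{i'}+\eps)}{f_0(D_i)f_0(D_{i'})}.
$$
Suppose instead that the treatment is Gaussian with variance $\sigma^2$, and let $e_i$ be its least squares residual. Then $w_i=\exp\{(\eps e_i-\eps^2/2)/(\sigma^2M_{ii})\}$, a familiar lognormal correction. In general, the weight is not a function of residuals.

\subsection{Estimation Procedure}

Let $\bpsi$ be the $N\times K$ matrix with rows $\psi(D_j)^\top$. For any matrix with $N$ rows, a subscript $j$ denotes its $j$-th row, written as a column. Estimate the shape parameter by
$$
\hat\rho=-(\bpsi^\top M\bpsi)^{-1}\sum_{j=1}^NM_{jj}\dot\psi(D_j).
$$
With $\hat w_i=w(-\eps b^i;\hat\rho)$, our estimator is
$$
\hat F^\eps(q)=\frac{\sum_{i=1}^N\hat w_i1\{Y_i\le q\}}{\sum_{i=1}^N\hat w_i}.
$$
It is a distribution function, and $Q_\tau(\hat F^\eps)$ is a weighted sample quantile. One set of weights serves every $q$. No penalty, bandwidth, or sample split is needed.

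\subsection{Jackknife Inference}

The displacement $b^{i|j}=b^i-b_{ij}b^j$ is orthogonal to the controls and leaves unit $j$ unmoved. We use it to delete unit $j$. Put $\hat g_i=1\{Y_i\le q\}-\hat F^\eps(q)$ and
\begin{gather*}
\hat G=\frac{\bpsi^\top M\bpsi}{N},\qquad \hat\kappa=\frac1N\sum_i\hat g_i\hat w_i\,s(-\eps b^i),\\
J_j^\Xi(\varrho)=\frac{(M\bpsi)_j(M\bpsi\varrho)_j+\sum_iM_{ij}^2\dot\psi(D_i)}{M_{jj}},\\
\hat J_j=\sum_i\hat g_i\hat w_i-\sum_{i\ne j}\hat g_i\,w(-\eps b^{i|j};\hat\rho)-\hat\kappa^\top\hat G^{-1}J_j^\Xi(\hat\rho).
\end{gather*}
The confidence interval for $F_Y^\eps(q)$ is
\begin{equation}\label{eq:ci}
\hat F^\eps(q)\pm z_{1-\alpha/2}\,\frac1N\Big(\sum_j\hat J_j^2\Big)^{1/2},
\end{equation}
where $z_{1-\alpha/2}$ is the standard normal quantile. The values of $q$ for which \eqref{eq:ci} contains $\tau$ form a confidence set for $Q_\tau(F_Y^\eps)$.

\section{Asymptotic Theory}\label{sec:theory}

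Fix a finite set $\mathcal E$ of shifts containing zero, and a compact interval $\mathcal Q$. Write $\omega_j=\psi(D_j)^\top\rho+W_j^\top\gamma$ and $\omega=(\omega_1,\ldots,\omega_N)^\top$. All proofs are in the appendix.

\begin{assumption}\label{a:model}
\begin{enumerate}
\item[]
\item (Treatment) Each $f_i$ is a positive density on $\mathbb R$ that satisfies \eqref{eq:model}, with $\|\rho\|\le C$ and $\sup_d\|\dot\psi(d)\|\le C$.
\item (Leverage) $\min_iM_{ii}\ge\delta$ for a fixed $\delta>0$.
\end{enumerate}
\end{assumption}

No bound is placed on $\gamma$ or on the eigenvalues of the design. One-way fixed effects satisfy the leverage condition with $\delta=1/2$ when there are no singleton groups. Gaussian controls satisfy it with probability approaching one when $\limsup p/N<1$.

\subsection{Finite-Sample Bounds for the Weights}

\begin{theorem}\label{thm:finite}
Suppose that Assumption \ref{a:model} holds. Let $\xi_i=g_i(Y_i,D_i)w_i$ for bounded functions $g_i$.
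\begin{enumerate}
\item[(a)] $\E\xi_i=\iint g_i(y,d+\eps)\,F_i(dy\mid d+\eps)f_i(d)\,dd$.
\item[(b)] For every $k\ge2$,
$$
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_{L^k}\le C\,\Big\|\Big(\sum_i\xi_i^2\Big)^{1/2}\Big\|_{L^k},\qquad \max_i\|w_i\|_{L^k}\le C,
$$
where $C$ depends only on $k$, $\eps$, $\delta$, and $\sup_d|\rho^\top\dot\psi(d)|$.
\end{enumerate}
In particular, $N^{-1}\sum_iw_i1\{Y_i\le q\}$ is exactly unbiased for $F_Y^\eps(q)$, and its variance is at most $C/N$, for every $\gamma$ and all outcome distributions.
\end{theorem}

The effect of a misspecified index is explicit. If $W_i^\top\gamma$ in \eqref{eq:model} is replaced by $W_i^\top\gamma+r_i$, the right side of \eqref{eq:product} is multiplied by $\exp\{\eps(Br)_i\}$. The bias is then $O(\|Mr\|/\sqrt N)$ when $\|Mr\|$ is bounded.

\subsection{Counterfactual Distributions, Quantiles, and the UQPE}

We now account for the estimation of $\rho$. Fix $a\in(0,1/2]$.

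\begin{assumption}\label{a:shape}
\begin{enumerate}
\item[]
\item $\sup_d\|\ddot\psi(d)\|\le C$. For each $k$, $\E|D_i-\E D_i|^k$ is bounded uniformly in $i$ and $N$.
\item The eigenvalues of $G=\E\hat G$ lie in $[1/C,C]$, and $\|M\E\bpsi\|_\infty=O(N^{1/2-a})$.
\item Every $F_i(\cdot\mid d)$ has a density bounded by $C$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:lind}
For each $(\eps,q)\in\mathcal E\times\mathcal Q$, the vector $u$ with entries $F_i^\eps(q)-F_Y^\eps(q)$ satisfies $\|B^\top u\|_\infty=O(N^{1/2-a})$.
\end{assumption}

Natural cubic splines satisfy the conditions on $\psi$. The two conditions involving $a$ say that no single unit dominates, and both hold automatically with $a=0$. When $\E\bpsi$ has bounded entries, they hold with $a=1/2$ for one-way fixed effects, because $\sum_i|M_{ij}|\le2$. They also hold for dense i.i.d.\ controls under a moment condition and an eigenvalue condition.\footnote{Suppose that $\E|v^\top W_i|^{2+\nu}\le C$ for unit vectors $v$, and that each $A_j=\sum_{i\ne j}W_iW_i^\top$ has eigenvalues at least $N/C$. Let $u_i$ be a bounded function of the controls of unit $i$, and let $M^{(j)}$ be computed without unit $j$. For $i\ne j$, we have $M_{ij}=-M_{jj}W_j^\top A_j^{-1}W_i$ and $M_{ii}=M^{(j)}_{ii}+M_{ij}^2/M_{jj}$. Hence $(B^\top u)_j=-M_{jj}W_j^\top\beta_j+O(1)$, where $\beta_j=A_j^{-1}\sum_{i\ne j}W_iu_i/(M_{ii}^{(j)}\vee\delta)$ is bounded and independent of $W_j$. Therefore $\|B^\top u\|_\infty=O_P(N^{1/(2+\nu)})$. The same argument applies to $Mu$.}

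With $g_i=1\{Y_i\le q\}-F_Y^\eps(q)$, define
\begin{gather*}
\Xi=\bpsi^\top M\omega+\sum_jM_{jj}\dot\psi(D_j),\qquad \kappa(\eps,q)=\frac1N\sum_i\E[g_iw_i\,s(-\eps b^i)],\\
\mathbb Z_N(\eps,q)=\frac1{\sqrt N}\Big\{\sum_ig_iw_i-\kappa(\eps,q)^\top G^{-1}\Xi\Big\}.
\end{gather*}
The process $\mathbb Z_N$ has mean zero. Let $\Sigma_N$ be its covariance kernel.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{a:model} and \ref{a:shape} hold.
\begin{enumerate}
\item[(a)] Uniformly on $\mathcal E\times\mathcal Q$,
$$
\sqrt N\{\hat F^\eps(q)-F_Y^\eps(q)\}=\mathbb Z_N(\eps,q)+o_P(1)=O_P(1).
$$
\item[(b)] Suppose also that Assumption \ref{a:lind} holds. Every subsequence has a further subsequence along which $\Sigma_N$ converges. Along it, $\mathbb Z_N$ converges weakly in $\ell^\infty(\mathcal E\times\mathcal Q)$ to the centered Gaussian process with the limiting kernel.
\item[(c)] Suppose that the densities $f_Y^\eps$ of $F_Y^\eps$ are equicontinuous and bounded away from zero on $\mathcal Q$. Suppose that $q_\tau^\eps=Q_\tau(F_Y^\eps)$ stays inside $\mathcal Q$, away from its endpoints, for $\tau$ in a set $\Upsilon$. Then, uniformly on $\mathcal E\times\Upsilon$,
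$$
\sqrt N\{Q_\tau(\hat F^\eps)-q_\tau^\eps\}=-\frac{\mathbb Z_N(\eps,q_\tau^\eps)}{f_Y^\eps(q_\tau^\eps)}+o_P(1).
$$
\end{enumerate}
\end{theorem}

The UQPE equals $-\theta(q_\tau^0)/f_Y^0(q_\tau^0)$, where $\theta(q)=\partial_\eps F_Y^\eps(q)|_{\eps=0}$. Differentiating our estimator at $\eps=0$ gives
$$
\hat\theta(q)=-\frac1N\sum_i\{1\{Y_i\le q\}-\hat F^0(q)\}(B\bpsi\hat\rho)_i.
$$

\begin{corollary}\label{cor:uqpe}
Under the conditions of Theorem \ref{thm:clt}(c),
$$
\sup_{\tau\in\Upsilon}\big|\hat\theta(Q_\tau(\hat F^0))-\theta(q_\tau^0)\big|=O_P(N^{-1/2}).
$$
\end{corollary}

This error is of smaller order than that of a kernel estimator of $f_Y^0$. When $\theta(q_\tau^0)$ is bounded away from zero, the resulting UQPE estimator is therefore first-order equivalent to one that knows the numerator. \citet{suz} reach that conclusion under sparsity.

\subsection{Validity of the Confidence Intervals}

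\begin{theorem}\label{thm:jack}
Suppose that Assumptions \ref{a:model}--\ref{a:lind} hold. Fix finitely many points of $\mathcal E\times\mathcal Q$, stack the corresponding values of $\hat J_j$, and let $\hat\Sigma=N^{-1}\sum_j\hat J_j\hat J_j^\top$. Let $\Sigma_N$ be restricted to these points. Then $\hat\Sigma=O_P(1)$, and the smallest eigenvalue of $\hat\Sigma-\Sigma_N$ is at least $-o_P(1)$.

In particular, \eqref{eq:ci} has length $O_P(N^{-1/2})$. If $\Var\,\mathbb Z_N(\eps,q)$ is bounded away from zero, its asymptotic coverage is at least $1-\alpha$.
\end{theorem}

As is usual for the jackknife \citep{es}, the variance estimator can be conservative.

\subsection{The Price of Many Controls}

Fix $q$, and fix a distribution $F_*$ with a bounded density and $\tau=F_*(q)\in(0,1)$. Let $\mathcal P_N(A)$ be the set of models with the following two properties. The treatments are $D_i\sim N(W_i^\top\gamma,\sigma^2)$, with $\sigma$ fixed and $\gamma$ arbitrary. Every $F_i(\cdot\mid d)$ has a density with respect to $F_*$ that is within $A/\sqrt N$ of one. This is a shrinking neighborhood of the model in which neither the treatment nor the controls affect the outcome. Define
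$$
\mathcal V_N(\delta_0)=\frac{\tau(1-\tau)}N\sum_{i=1}^N\exp\Big\{\frac{\eps^2}{\sigma^2(M_{ii}\vee\delta_0)}\Big\}.
$$

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[]
\item[(a)] For any sequence of designs, any estimators $\tilde F_N$ (which may use $\sigma$ and $F_*$), and any $\delta_0\in(0,1]$,
$$
\lim_{A\to\infty}\liminf_{N\to\infty}\ \sup_{\mathcal P_N(A)}N\,\E\{\tilde F_N-F_Y^\eps(q)\}^2\ \ge\ \liminf_{N\to\infty}\mathcal V_N(\delta_0).
$$
If $\eps\ne0$ and the rank of the design divided by $N$ tends to one, the left side is infinite.
\item[(b)] Suppose that $\min_iM_{ii}\ge\delta$ and $\psi(d)=d$. For every $A$ and every sequence of models in $\mathcal P_N(A)$,
$$
\sqrt{N/\mathcal V_N(\delta)}\,\{\hat F^\eps(q)-F_Y^\eps(q)\}\to_d N(0,1).
$$
\end{enumerate}
\end{theorem}

In a balanced design of rank $p$, we have $M_{ii}=1-p/N$. The efficiency bound is then
$$
\tau(1-\tau)\exp\Big\{\frac{\eps^2}{\sigma^2(1-p/N)}\Big\},
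$$
compared with $\tau(1-\tau)\exp(\eps^2/\sigma^2)$ when $\gamma$ is known. Unknown coefficients thus act as a loss of overlap. Together with Theorem \ref{thm:finite}, this shows that a nonzero shift in a balanced Gaussian model is uniformly $\sqrt N$-estimable if and only if $\limsup p/N<1$.

\section{Conclusion}

When the treatment score is linear in an additive dictionary, the counterfactual distribution after a finite shift can be estimated at the parametric rate with proportionally many controls. Neither sparsity nor an outcome model is needed. For a Gaussian treatment near the no-effect model, leverage determines the attainable variance exactly.

We have not treated interactions between the treatment and the controls in the score, or a fully nonparametric shape. A variance estimator that is not conservative, and the efficiency bound away from the model of Theorem \ref{thm:lower}, also remain open.

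\appendix

\section{Proof of Theorem \ref{thm:finite}}

Let $O_j=(Y_j,D_j)$, and let $\E_j$ integrate over $O_j$ alone. Put $c_{ij}=-\eps b_{ij}$ and $B_0=B-I$, so that $B_0$ has zero diagonal. Since $\|B\|\le1/\delta$, the rows and columns of $B$ have bounded Euclidean norms. We repeatedly use the Schur test: a matrix with bounded absolute row and column sums has bounded operator norm. It applies to any matrix with entries $O(b_{ij}^2)$.

Let $L_j(x)=f_j(D_j+x)/f_j(D_j)$ and $\Lambda=\sup_d|\rho^\top\dot\psi(d)|$. Then $\E L_j(x)=1$ and
\begin{equation}\label{eq:taylor}
|\log L_j(x)-x\omega_j|\le\Lambda x^2/2 .
\end{equation}
Hence $\E e^{x\omega_j}\le e^{\Lambda x^2/2}$ for all $x$, and $\E\omega_j=0$. For deterministic $c$ with $\|c\|\le C$, it follows that $e^{|c^\top\omega|}$ and $\prod_jL_j(c_j)$ have bounded moments of every order. This gives the bound on $w_i$.

Part (a) follows from \eqref{eq:product}. The factors with $j\ne i$ integrate to one, and the remaining integral is evaluated by a change of variables.

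For (b), let $\mathcal F_j=\sigma(O_1,\ldots,O_j)$. For $i\ne j$, we have $\xi_i=L_j(c_{ij})\E_j\xi_i$. The martingale differences of $\sum_i\xi_i$ are therefore $d_j+\tilde d_j$, where
$$
d_j=\E[\xi_j\mid\mathcal F_j]-\E[\xi_j\mid\mathcal F_{j-1}],\qquad
\tilde d_j=\sum_{i\ne j}\E[\xi_i\mid\mathcal F_{j-1}]\{L_j(c_{ij})-1\}.
$$
Both are martingale difference sequences. By \eqref{eq:taylor}, $L_j(x)-1=x\omega_j+O(x^2e^{C|\omega_j|})$ for bounded $x$. Thus
$$
|\tilde d_j|\le Ce^{C|\omega_j|}\bar v_j,\qquad \bar v_j=\E[v_j\mid\mathcal F_{j-1}],\qquad v_j=|(B_0^\top\xi)_j|+\sum_{i\ne j}b_{ij}^2|\xi_i|,
$$
and $\|v\|\le C\|\xi\|$.

We use three classical inequalities, valid for $k\ge2$. For martingale differences $x_j$, \citet{burk} bounds $\E|\sum_jx_j|^k$ by $C\E(\sum_jx_j^2)^{k/2}$, and also by
$$
C\E\Big(\sum_j\E[x_j^2\mid\mathcal F_{j-1}]\Big)^{k/2}+C\sum_j\E|x_j|^k .
$$
For any variables $x_j$ and any filtration $(\mathcal G_j)$, \citet{stein} shows that
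$$
\E\Big(\sum_j\E[x_j\mid\mathcal G_j]^2\Big)^{k/2}\le C\E\Big(\sum_jx_j^2\Big)^{k/2}.
$$
The first and third inequalities give $\E|\sum_jd_j|^k\le C\E\|\xi\|^k$. Since $\omega_j$ is independent of $\mathcal F_{j-1}$, the second gives
$$
\E\Big|\sum_j\tilde d_j\Big|^k\le C\E\|\bar v\|^k+C\sum_j\E\bar v_j^k\le C\E\|\bar v\|^k .
$$
By the third, this is at most $C\E\|v\|^k\le C\E\|\xi\|^k$. \qed

\section{Two Lemmas}

Write $X=\tO(r)$ if $\|X\|_{L^k}\le C_{k,\eta}N^\eta r$ for all $k\ge1$ and $\eta>0$. For indexed families, the constants are uniform in the index. Such bounds are preserved by products, conditional expectations, and maxima over polynomially many indices.

Let $O'$ and $O''$ be independent copies of $O=(O_1,\ldots,O_N)$. Let $\Delta_jS$ be $S$ minus its value when $O_j$ is replaced by $O_j'$, and define $\Delta_j''S$ likewise with $O_j''$. Put $\nabla S=(\Delta_jS)_j$. Let $H$ be the matrix with zero diagonal and $H_{lj}=\Delta_l''\Delta_jS$ for $l\ne j$. Call $S$ \emph{regular} if
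$$
\Var\,S=O(N),\quad \|\nabla S\|=\tO(N^{1/2}),\quad\|\nabla S\|_\infty=\tO(N^{1/2-a}),\quad\|H\|=\tO(1).
$$
Linear combinations of finitely many regular statistics, with bounded coefficients, are regular. We also use the Efron--Stein inequality
$$
\Var\,S\le\sum_j\E(S-\E_jS)^2=\tfrac12\E\|\nabla S\|^2 .
$$

\begin{lemma}\label{lem:normal}
Let $S$ be regular.
\begin{enumerate}
\item[(a)] If $\Var(S)/N\to\sigma_S^2$, then $(S-\E S)/\sqrt N\to_dN(0,\sigma_S^2)$.
\item[(b)] Suppose that $S-J_j$ does not depend on $O_j$, that $\|J\|=\tO(N^{1/2})$, and that
\begin{equation}\label{eq:Jcond}
\sum_{l\ne j}(\Delta_lJ_j)^2=\tO(N^{1-2a}).
\end{equation}
Then $\sum_jJ_j^2\ge\Var\,S-o_P(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $\sigma_S=0$ is trivial. For $A\subset\{1,\ldots,N\}$, let $O^A$ use $O_j'$ for $j\in A$ and $O_j$ otherwise. Put
$$
x_j=\Delta_jS,\qquad\tilde x_j=S(O^{A\setminus\{j\}})-S(O^{A\cup\{j\}}),\qquad T^A=\sum_jx_j\tilde x_j .
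$$
Let $T$ be the average of $T^A/2$ over a random set $A$ that contains each index independently with probability $t$, where $t$ is uniform on $[0,1]$. \citet[Theorem 2.2]{chat08} bounds the Wasserstein distance between the standardized $S$ and $N(0,1)$ by
$$
\frac{\{\Var\,\E[T\mid O]\}^{1/2}}{\Var\,S}+\frac{\sum_j\E|x_j|^3}{2(\Var\,S)^{3/2}} .
$$
The second term tends to zero by regularity. For the first, Jensen's inequality gives $\Var\,\E[T\mid O]\le\max_A\E\Var(T^A\mid O')$.

Fix $A$ and replace $O_l$ by $O_l''$. For $j\ne l$, this lowers $x_j$ by $H_{lj}$ and lowers $\tilde x_j$ by some $\tilde H_{lj}$. Up to signs, $\tilde x$ has the law of $x$. Up to column signs and the zeroing of the rows $l\in A$, $\tilde H$ has the law of $H$. We have
$$
\Delta_l''T^A=(H\tilde x)_l+(\tilde Hx)_l-\sum_jH_{lj}\tilde H_{lj}+\Delta_l''(x_l\tilde x_l).
$$
The Efron--Stein inequality therefore bounds $\E\Var(T^A\mid O')$ by a constant times
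$$
\E\big[\|H\|^2\|\tilde x\|^2+\|\tilde H\|^2\|x\|^2+N\|H\|^2\|\tilde H\|^2\big]+\sum_l\E x_l^4=o(N^2).
$$

(b) Let $U_j=S-\E_jS=\E[\Delta_jS\mid O]$. The vector $U$ inherits the bounds on $\nabla S$. The matrix $\bar H$ with zero diagonal and entries $\Delta_lU_j$ has norm $\tO(1)$ by Jensen's inequality. Since
$$
\Delta_l\|U\|^2=2(\bar HU)_l-\sum_j\bar H_{lj}^2+\Delta_l(U_l^2),
$$
the Efron--Stein inequality gives $\Var\|U\|^2=o(N^2)$. Hence $\|U\|^2\ge\Var\,S-o_P(N)$.

Now $J_j=U_j+y_j$ with $y_j=\E_jJ_j$. It remains to show that $\sum_jz_j=o_P(N)$, where $z_j=U_jy_j$. Because $\E_jz_j=0$, we have $\E z_jz_l=\E(z_j-\E_lz_j)(z_l-\E_jz_l)$ for $l\ne j$. Consequently,
$$
\E\Big(\sum_jz_j\Big)^2\le\sum_j\E z_j^2+\sum_{l\ne j}\E(\Delta_lz_j)^2,\qquad \Delta_lz_j=\bar H_{lj}y_j+(U_j-\bar H_{lj})\Delta_ly_j .
$$
Here $\|y\|=\tO(N^{1/2})$, and $y_j$ inherits \eqref{eq:Jcond}. Both sums are thus $O(N^{2-2a+\eta})$ for every $\eta>0$, and so are $o(N^2)$.
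\end{proof}

For the rest of the appendix, let $\xi_i=g_iw_i$ with $g_i=1\{Y_i\le q\}-F_Y^\eps(q)$, and let $s_i=s(-\eps b^i)$.

\begin{lemma}\label{lem:regular}
Under Assumptions \ref{a:model} and \ref{a:shape}, $\E\Xi=0$, the coordinates of $\Xi$ are regular, and the matrix $(\Delta_j\xi_i)_{ij}$ has norm $\tO(1)$. Under Assumption \ref{a:lind} as well, $\sum_i\xi_i$ is regular and $\|B_0^\top\xi\|_\infty=\tO(N^{1/2-a})$.
\end{lemma}

\begin{proof}
Write $\psi_j=\psi(D_j)$. Integration by parts gives $\E\psi_j\omega_j=-\E\dot\psi(D_j)$. With $\E\omega_j=0$ and independence, this yields $\E\Xi=0$. The variables $(M\omega)_j$ and $(M\bpsi-M\E\bpsi)_j$ have bounded moments of every order. The upper bound on $G$ gives $\sum_j\|(M\E\bpsi)_j\|^2=O(N)$. Regularity now follows from
\begin{align*}
\Delta_j\Xi&=\Delta_j\psi_j\,(M\omega)_j+\Delta_j\omega_j\,(M\bpsi)_j+M_{jj}\{\Delta_j\dot\psi(D_j)-\Delta_j\psi_j\,\Delta_j\omega_j\},\\
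\Delta_l''\Delta_j\Xi&=M_{lj}(\Delta_l''\psi_l\,\Delta_j\omega_j+\Delta_j\psi_j\,\Delta_l''\omega_l),\qquad l\ne j .
\end{align*}

Let $L_j'$ denote $L_j$ evaluated at $O_j'$, and put $R_j(x)=1-L_j'(x)/L_j(x)$. Define the matrix $R$ by $R_{jj}=0$ and $R_{ij}=R_j(c_{ij})$ for $i\ne j$. For $i\ne j$,
$$
\Delta_j\xi_i=\xi_iR_{ij},\qquad R_{ij}=c_{ij}\Delta_j\omega_j+\tO(b_{ij}^2).
$$
Hence $\|R\|=\tO(1)$. Since $\max_i|\xi_i|=\tO(1)$, the matrix $(\Delta_j\xi_i)$ has norm $\tO(1)$. Moreover,
$$
\Delta_j\sum_i\xi_i=-\eps\,\Delta_j\omega_j\,(B_0^\top\xi)_j+\tO(1).
$$
Theorem \ref{thm:finite}(b), applied with $b_{ij}g_i$ in place of $g_i$, shows that
\begin{equation}\label{eq:fluct}
\|(B_0^\top\xi)_j-(B_0^\top u)_j\|_{L^k}\le C,\qquad u=\E\xi .
\end{equation}
Assumption \ref{a:lind} then gives the bounds on $B_0^\top\xi$ and on the first differences. The variance bound is Theorem \ref{thm:finite}(b).

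Finally, let $R''$ be defined with $O''$. By the product form \eqref{eq:product}, $H$ is the off-diagonal part of
$$
R''^\top\mathrm{diag}(\xi)R+\mathrm{diag}(\Delta_l''\xi_l)R+R''^\top\mathrm{diag}(\Delta_j\xi_j).
$$
Its norm is $\tO(1)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:clt} and Corollary \ref{cor:uqpe}}

\noindent\emph{Step 1: the shape parameter.} Since $M\omega=M\bpsi\rho$, we have $\hat\rho-\rho=-\hat G^{-1}\Xi/N$. Each entry of $N\hat G$ is a linear-quadratic form in the independent vectors $\psi_j-\E\psi_j$, with variance $O(N)$. Thus $\hat G=G+o_P(1)$, and $\hat\rho-\rho=O_P(N^{-1/2})$.

By Taylor's theorem, $s_i=-\eps(B\bpsi)_i+O(1)$. Hence
$$
\|s_i\|_{L^k}\le C(1+\|(M\E\bpsi)_i\|),
$$
and
\begin{equation}\label{eq:zeta}
\zeta_N:=\|\hat\rho-\rho\|\big(1+\max_i\|s_i\|+\max_j\|(B\bpsi)_j\|\big)=O_P(N^{-a/2}).
\end{equation}
We have $\hat w_i=w_i\exp\{(\hat\rho-\rho)^\top s_i\}$ and $\sum_iw_i\|s_i\|^2=O_P(N)$. It follows that $N^{-1}\sum_i\hat w_i\to_P1$ and, uniformly in $q$,
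\begin{equation}\label{eq:expand}
\sum_ig_i\hat w_i=\sum_i\xi_i+(\hat\rho-\rho)^\top\sum_i\xi_is_i+O_P(1).
\end{equation}

\medskip
\noindent\emph{Step 2: the derivative term.} We have $\Delta_js_i=c_{ij}\Delta_j\psi_j+O(b_{ij}^2)$ and
$$
\Delta_j(\xi_is_i)=(\Delta_j\xi_i)s_i+\xi_i\Delta_js_i-\Delta_j\xi_i\,\Delta_js_i .
$$
Sum over $i$. By Lemma \ref{lem:regular} and the Schur test, each of the three resulting arrays, indexed by $j$, has Euclidean norm $\tO(N^{1/2})$. The Efron--Stein inequality gives $N^{-1}\sum_i\xi_is_i=\kappa+o_P(1)$ for each $q$.

To make this uniform, note that $\kappa$ and $F_Y^\eps$ are bounded and Lipschitz in $q$ by Assumption \ref{a:shape}.3. Conditionally on the treatments, for $q<q'$,
$$
N^{-1}\sum_i1\{q<Y_i\le q'\}w_i\|s_i\|\le C(q'-q)N^{-1}\sum_iw_i\|s_i\|+o_P(1),
$$
by Chebyshev's inequality. A finite grid on $\mathcal Q$ then gives uniform convergence. With \eqref{eq:expand}, this proves the expansion in (a).

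\medskip
\noindent\emph{Step 3: tightness.} Let $X_N(q)=N^{-1/2}\sum_i\{w_i1\{Y_i\le q\}-F_i^\eps(q)\}$. Theorem \ref{thm:finite}(b), followed by conditioning on the treatments, gives for $q<q'$
$$
\E|X_N(q')-X_N(q)|^4\le\frac C{N^2}\E\Big(\sum_iw_i^21\{q<Y_i\le q'\}\Big)^2\le C(q'-q)^2+\frac{C(q'-q)}N .
$$
Kolmogorov's criterion shows that the linear interpolation of $X_N$ on a grid of mesh $1/N$ is tight. Within a grid cell, monotonicity bounds the oscillation of $X_N$ by its absolute increment over the cell plus $CN^{-1/2}$. The largest increment is $o_P(1)$ by the display. Thus $X_N$ is bounded in probability and asymptotically equicontinuous.

The remaining terms of $\mathbb Z_N$ are bounded Lipschitz functions of $q$ multiplied by variables with bounded second moments. Hence $\mathbb Z_N$ has the same two properties, which completes (a). The same bounds show that $\Sigma_N$ is bounded and equicontinuous. Part (b) follows from the Arzel\`a--Ascoli theorem, Lemmas \ref{lem:normal}(a) and \ref{lem:regular}, and the Cram\'er--Wold device.

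For (c), part (a) and the density lower bound give $Q_\tau(\hat F^\eps)-q_\tau^\eps=O_P(N^{-1/2})$ uniformly. By the equicontinuity of $\mathbb Z_N$ and $f_Y^\eps$, uniformly in $\tau$ and bounded $t$,
$$
\sqrt N\{\hat F^\eps(q_\tau^\eps+t/\sqrt N)-\tau\}=\mathbb Z_N(\eps,q_\tau^\eps)+tf_Y^\eps(q_\tau^\eps)+o_P(1).
$$
Inverting this relation proves (c). \qed

\medskip
\noindent\emph{Proof of Corollary \ref{cor:uqpe}.} We have
$$
\theta(q)=-\frac1N\sum_i\E[1\{Y_i\le q\}\omega_i]=-\frac1N\sum_i\E[1\{Y_i\le q\}(B\omega)_i],
$$
which is Lipschitz in $q$. Also $\|B\bpsi\hat\rho-B\omega\|=O_P(1)$ and $\sum_i(B\omega)_i=O_P(\sqrt N)$. It therefore suffices to show that $\sum_i1\{Y_i\le q\}(B\omega)_i$ is within $O_P(\sqrt N)$ of its mean, uniformly on $\mathcal Q$.

Conditionally on the treatments, symmetrization and L\'evy's inequality give
$$
\E\Big[\sup_q\Big|\sum_i\{1\{Y_i\le q\}-F_i(q\mid D_i)\}(B\omega)_i\Big|\ \Big|\ D\Big]\le C\|B\omega\|=O_P(\sqrt N).
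$$
For the remaining part, let $h_i=F_i(q'\mid D_i)-F_i(q\mid D_i)$. Then
$$
\Delta_j(h^\top B\omega)=\Delta_j(h_j\omega_j)+\Delta_jh_j\,(B_0\omega)_j+\Delta_j\omega_j\,(B_0^\top h)_j .
$$
Hence $\Var(h^\top B\omega)\le CN(q'-q)^2$. The same calculation bounds the variance at a single $q$ by $CN$. Kolmogorov's criterion completes the proof. \qed

\section{Proof of Theorem \ref{thm:jack}}

Let $\xi_i(\varrho)=g_iw(-\eps b^i;\varrho)$ and $\xi_{i|j}(\varrho)=g_iw(-\eps b^{i|j};\varrho)$. Define
$$
J_j^w(\varrho)=\sum_i\xi_i(\varrho)-\sum_{i\ne j}\xi_{i|j}(\varrho),\qquad J_j=J_j^w(\rho)-\kappa^\top G^{-1}J_j^\Xi(\rho).
$$
An omitted argument means $\varrho=\rho$.

The statistic $\sqrt N\,\mathbb Z_N-J_j$ does not depend on $O_j$. Indeed, $b^{i|j}$ has $j$-th coordinate zero. Also, $\Xi-J_j^\Xi$ is $\Xi$ computed with the matrix $(M_{il}-M_{ij}M_{jl}/M_{jj})_{il}$, whose $j$-th row and column vanish.

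\medskip
\noindent\emph{Step 1: an expansion.} Taylor's theorem gives
\begin{gather*}
k_{ij}:=s(-\eps b^{i|j})-s_i=-c_{ij}\{(B\bpsi)_j+\Gamma_{ij}\}+O(b_{ij}^2),\\
\Gamma_{ij}=\sum_lb_{jl}\{\psi(D_l+c_{il})-\psi(D_l)\}.
\end{gather*}
Since $\psi(D_l+c_{il})-\psi(D_l)=c_{il}\dot\psi(D_l)+O(b_{il}^2)$, each coordinate of $(\Gamma_{ij})$ is a matrix whose norm is bounded by a constant. Hence $n_{ij}=b_{ij}^2+|b_{ij}|\,\|\Gamma_{ij}\|$ has bounded row and column sums, and $n_{ij}\le C|b_{ij}|$.

Define $e_{ij}(\varrho)$ by $1-\exp(\varrho^\top k_{ij})=c_{ij}(B\bpsi\varrho)_j+e_{ij}(\varrho)$. Then
\begin{equation}\label{eq:Jexp}
J_j^w(\varrho)=\xi_j(\varrho)-\eps(B\bpsi\varrho)_j(B_0^\top\xi(\varrho))_j+\sum_{i\ne j}\xi_i(\varrho)e_{ij}(\varrho).
\end{equation}
Recall that $B\bpsi\rho=B\omega$. Put $\Theta_j=Ce^{C|(B\omega)_j|}$, which has bounded moments of every order. Expanding the exponential gives
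\begin{equation}\label{eq:ebound}
|e_{ij}(\rho)|\le n_{ij}\Theta_j,\qquad|\xi_i-\xi_{i|j}|\le|b_{ij}|\,|\xi_i|\Theta_j .
\end{equation}
On the event $\zeta_N\le1$, the mean value theorem also gives
\begin{equation}\label{eq:ebound2}
|e_{ij}(\hat\rho)-e_{ij}(\rho)|\le\zeta_Nn_{ij}\Theta_j .
\end{equation}

\medskip
\noindent\emph{Step 2: size of the jackknife.} By \eqref{eq:fluct}, the middle term of \eqref{eq:Jexp} at $\varrho=\rho$ has second moment at most $C\{1+(B_0^\top u)_j^2\}$. These bounds sum to $O(N)$. By the Cauchy--Schwarz inequality, the squares of the last term sum to at most
$$
C\sum_{i,j}n_{ij}\xi_i^2\Theta_j^2\le C\sum_i\xi_i^4+C\sum_j\Theta_j^4 .
$$
Hence $\E\|J^w\|^2=O(N)$, and \eqref{eq:Jexp} also gives $\|J^w\|=\tO(N^{1/2})$. The same bounds hold for $J^\Xi$, by the moment bounds in the proof of Lemma \ref{lem:regular}. They hold for $J^w$ with $g_i\equiv1$ as well, because this step does not use Assumption \ref{a:lind}.

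\medskip
\noindent\emph{Step 3: estimated parameters.} On the event $\zeta_N\le1$, we have $|\xi_i(\hat\rho)-\xi_i|\le C\zeta_N|\xi_i|$ and $\|B\bpsi(\hat\rho-\rho)\|_\infty\le\zeta_N$. By \eqref{eq:Jexp}--\eqref{eq:ebound2} and \eqref{eq:zeta},
$$
\|J^w(\hat\rho)-J^w(\rho)\|\le\zeta_N\,\tO(N^{1/2})=o_P(\sqrt N).
$$
The same bound holds with $g_i\equiv1$, and it holds for $J^\Xi$ directly from its definition. The proof of Theorem \ref{thm:clt} shows that $\hat F^\eps(q)-F_Y^\eps(q)$, $\hat\kappa-\kappa$, and $\hat G-G$ are all $o_P(1)$. Since $J^w$ is linear in $(g_i)$, Step 2 now gives $\|\hat J-J\|=o_P(\sqrt N)$ and $\hat\Sigma=O_P(1)$.

\medskip
\noindent\emph{Step 4: condition \eqref{eq:Jcond}.} Fix $j$ and let $l\ne j$. We have
$$
\Delta_lJ_j^\Xi=\tO(|M_{jl}|N^{1/2-a}),
$$
which satisfies \eqref{eq:Jcond}.

Next write $J_j^w=\xi_j+\sum_{i\ne j}(\xi_i-\xi_{i|j})$. The term $\xi_j$ contributes $\tO(|b_{jl}|)$ to $\Delta_lJ_j^w$. The term $i=l$ contributes $\tO(|b_{lj}|)$ by \eqref{eq:ebound}. For $i\notin\{j,l\}$, the product form gives
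$$
\Delta_l(\xi_i-\xi_{i|j})=(\xi_i-\xi_{i|j})R_{il}+\xi_{i|j}\{R_l(c_{il})-R_l(c_{il}-c_{ij}b_{jl})\}.
$$
Summed over $i$, the first term is a vector in $l$ with norm $\tO(1)$, by \eqref{eq:ebound} and $\|R\|=\tO(1)$.

For the second term, $\dot R_l(0)=\Delta_l\omega_l$, and $\ddot R_l$ is $\tO(1)$ uniformly on bounded sets. The expression in braces therefore equals
$$
c_{ij}b_{jl}\{\Delta_l\omega_l+\tO(|b_{il}|+|b_{ij}|)\}.
$$
By \eqref{eq:ebound} and the Cauchy--Schwarz inequality, the second term sums over $i$ to
$$
b_{jl}\{-\eps\,\Delta_l\omega_l\,(B_0^\top\xi)_j+\tO(1)\}=\tO(|b_{jl}|N^{1/2-a}).
$$
Squaring and summing over $l$ proves \eqref{eq:Jcond}.

\medskip
Lemma \ref{lem:normal}(b) now applies to every fixed linear combination $\lambda$ of the stacked coordinates. It gives $\lambda^\top(\hat\Sigma-\Sigma_N)\lambda\ge-o_P(1)$. Both matrices are $O_P(1)$, so a finite net of the unit sphere gives the eigenvalue bound. The coverage statement follows from Theorem \ref{thm:clt}. \qed

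\section{Proof of Theorem \ref{thm:lower}}

Rescale so that $\sigma=1$, and put $v=\tau(1-\tau)$.

\medskip
\noindent\emph{Part (a).} Let $V_i=D_i-W_i^\top\gamma$. Give the vector $(W_i^\top\gamma)_i$ the prior $N(0,N(I-M))$. Then $\E[V\mid D]$ has covariance matrix $M+(I-M)/(N+1)$. Call its diagonal entries $\delta_i$, so that $\delta_i=M_{ii}+O(1/N)$.

Put $m_i=\delta_i\vee\delta_0$. For a constant $L$, define
$$
h_i(x)=\min\Big\{L,\ \exp\Big(\frac{\eps x}{m_i}-\frac{\eps^2}{2m_i^2}\Big)\Big\},\qquad\phi(y)=\frac{1\{y\le q\}-\tau}v .
$$
The functions $h_i$ are bounded and Lipschitz, uniformly in $i$ and $N$. Given $(\gamma,D)$, let $Y_i$ have density
$$
1+tN^{-1/2}h_i(V_i)\phi(y)
$$
with respect to $F_*$. For $|t|\le A_0:=Av/L$ and large $N$, these models belong to $\mathcal P_N(A)$. The target does not depend on $\gamma$:
$$
F_Y^\eps(q)=\tau+\frac{t\,a_N}{\sqrt N},\qquad a_N=\frac1N\sum_i\E h_i(V_i+\eps).
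$$
It suffices to bound the risk in the one-parameter experiment obtained by integrating out $\gamma$.

Work under $t=0$, where $Y$ is independent of $(\gamma,D)$. Put $\bar h_i=\E[h_i(V_i)\mid D]$. The likelihood ratio, and an approximation to it, are
\begin{gather*}
\mathcal L_t=\E\Big[\prod_i\{1+tN^{-1/2}h_i(V_i)\phi(Y_i)\}\ \Big|\ D,Y\Big],\\
\bar{\mathcal L}_t=\prod_i\{1+tN^{-1/2}\bar h_i\phi(Y_i)\}.
\end{gather*}
Let $V'$ be a copy of $V$ that is conditionally independent of $V$ given $D$. Integrating over $Y$ shows that each of $\E\mathcal L_t^2$, $\E\mathcal L_t\bar{\mathcal L}_t$, and $\E\bar{\mathcal L}_t^2$ equals
$$
\E\prod_i\Big(1+\frac{t^2x_i}{Nv}\Big),
$$
with $x_i=h_i(V_i)h_i(V_i')$, $x_i=h_i(V_i)\bar h_i$, and $x_i=\bar h_i^2$, respectively.

In each case, $N^{-1}\sum_ix_i$ is bounded and has mean $I_N=N^{-1}\sum_i\E\bar h_i^2$. It is an $O(N^{-1/2})$-Lipschitz function of the Gaussian vector $(V,V',\E[V\mid D])$, whose covariance has norm at most three. The Gaussian Poincar\'e inequality shows that its variance is $O(1/N)$. All three expectations are therefore $\exp(t^2I_N/v)+o(1)$, and $\mathcal L_t-\bar{\mathcal L}_t\to0$ in $L^2$.

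Take a subsequence that attains the lower limit of the risk, and a further one along which $(a_N,I_N)\to(a_*,I_*)$. The central limit theorem, applied conditionally on $D$, gives
$$
\log\bar{\mathcal L}_t=t\mathcal S_N-\frac{t^2I_*}{2v}+o_P(1),\qquad \mathcal S_N\to_dN(0,I_*/v),
$$
with $\mathcal S_N$ not depending on $t$. The same expansion holds for $\mathcal L_t$. The experiments thus converge to the Gaussian shift experiment with information $I_*/v$.

By the H\'ajek--Le Cam asymptotic minimax theorem \citep{lecam}, the lower limit of the normalized maximum risk is at least the minimax risk for $a_*t$ over $|t|\le A_0$ in that experiment. By the van Trees inequality with the cosine-squared prior \citep{gl}, this risk is at least
$$
\frac{a_*^2}{I_*/v+\pi^2/A_0^2}.
$$

Without the truncation at $L$, Gaussian integration gives
$$
\E h_i(V_i+\eps)=e^{\eps^2/m_i},\qquad\E\bar h_i^2=e^{\eps^2\delta_i/m_i^2}\le e^{\eps^2/m_i}.
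$$
Truncation can only lower the second quantity. It changes the first by an amount that vanishes as $L\to\infty$, uniformly in $i$ and $N$, because $m_i\ge\delta_0$. Letting $A\to\infty$ and then $L\to\infty$ proves the inequality in (a).

If the rank divided by $N$ tends to one, then $N^{-1}\sum_iM_{ii}\to0$. Hence $\mathcal V_N(\delta_0)\to ve^{\eps^2/\delta_0}$ for every $\delta_0$. Letting $\delta_0\to0$ proves the last claim.

\medskip
\noindent\emph{Part (b).} Here $M\E\bpsi=0$ and $G=N^{-1}\sum_iM_{ii}$. Also, $\E[g_i\mid D_i]=O(N^{-1/2})$ uniformly. Thus Assumptions \ref{a:model}--\ref{a:lind} hold, and $\kappa=O(N^{-1/2})$.

By Theorem \ref{thm:finite}(b), $\sum_i\E[g_i\mid D_i]w_i$ has variance $O(1)$. The terms $(g_i-\E[g_i\mid D_i])w_i$ are uncorrelated. Their variances are
$$
\{v+o(1)\}\E w_i^2=\{v+o(1)\}\exp(\eps^2\|b^i\|^2),\qquad\|b^i\|^2=1/M_{ii}.
$$
Hence $\Var\,\mathbb Z_N(\eps,q)=\mathcal V_N(\delta)+o(1)$, and Theorem \ref{thm:clt} applies. \qed

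\end{document}
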